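\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\zRR}{z_{\mathrm{RR}}}
\newcommand{\zmin}{z_{\mathrm{RR}}^{\min}}
\newcommand{\ca}{\mathtt{a}}
\newcommand{\cb}{\mathtt{b}}
\newcommand{\cu}{\mathtt{u}}
\newcommand{\cv}{\mathtt{v}}
\newcommand{\cs}{\mathtt{s}}

\title{One Character or One Tie Can Cost LZRR a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
LZRR builds a bidirectional macro scheme from left to right, always taking a longest copy that
creates no cycle. Fujie recently proved that it uses five phrases on every sufficiently long
Fibonacci word, however ties between sources are broken. We show that deleting the last character of
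the word, or reversing the word, raises this number to $\Theta(\log n)$ under every tie-breaking
rule, where $n$ is the length. The same bound holds on a family of binary palindromes that have
schemes of four phrases. Hence the LZRR size is not bounded by any function of the optimum, even
with the best orientation and the best tie-breaking. Over a larger constant alphabet, a single tie
can decide between $O(1)$ and $\Theta(\log n)$ phrases. Over unbounded alphabets, it is NP-hard to
approximate the size under the best tie-breaking within a factor $c\log n$, for some constant $c>0$.
All of these logarithmic factors are optimal up to constants.
\end{abstract}

\section{Introduction}

Dictionary compressors describe a string by phrases copied from elsewhere in the same string. In
LZ77~\cite{ziv} every source starts to the left of its phrase. A bidirectional macro scheme
(BMS)~\cite{storer} drops this requirement and asks only that the references be acyclic. The LZ77
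size $z$ can exceed the smallest BMS size $b$ by a factor $\Theta(\log n)$ on strings of length $n$.
The standard examples are the Fibonacci words, for which $b\le4$~\cite{nop}. Since computing $b$ is
NP-hard, one would like a heuristic that captures such savings.

LZRR, due to Nishimoto and Tabei~\cite{nt}, is the natural greedy candidate. It scans the string
once and takes a longest copy, from either side, that keeps the references acyclic. Several sources
may give the same length, and the choice among them affects which copies are available later. We
write $\zRR^\tau$ for the number of phrases under a tie-breaking rule $\tau$, $\zRR$ for the number
under the original rule of~\cite{nt}, and $\zmin$ for the minimum over all rules.

The closest earlier work is that of Fujie~\cite{fujie}, who proved two separations. First, the
Fibonacci words satisfy $\zRR^\tau(F_k)=5$ for all $k\ge8$ and all $\tau$. Second,
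$\zRR/z=\Theta(\log n)$ on a family adapted from the bit-reversal strings of Shibata and
Fujie~\cite{sf}. The second family has $b=\Theta(\sqrt n)$. Both results are therefore consistent
with a bound such as $\zRR=O(b\log b)$, under which the success of LZRR on Fibonacci words would
extend to all strings with a small BMS. Among the questions left open in~\cite{fujie} are the
sensitivity of LZRR, the effect of tie-breaking, and the relation of LZRR to the number $r$ of BWT
runs, the lex-parse size $v$, and the smallest suffixient set size $\chi$.

We show that the Fibonacci result does not even extend to strings at edit distance one, and we
obtain the following answers.
\begin{itemize}
\item \textbf{One character can cost a logarithmic factor.} One deletion, substitution, or insertion
at the end of $F_k$ raises $\zRR^\tau$ from $5$ to $\Theta(\log n)$ for every $\tau$, and so does
reversal (Corollary~\ref{cor:sens}). After the deletion, the original rule saves at most five
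phrases over LZ77 (Theorem~\ref{thm:original}).
\item \textbf{No function of $b$, $r$, $v$, and $\chi$ bounds the LZRR size.} There are binary
strings on which all four measures are $O(1)$ and $\zmin=\Theta(\log n)$
(Corollary~\ref{cor:measures}). Over alphabets of size $O(b)$, the known guarantee $O(b\log(n/b))$
is tight at every order of magnitude of $b$, even if the better orientation is used
(Corollary~\ref{cor:allb}).
\item \textbf{One tie can cost a logarithmic factor.} For every $m$, over an alphabet of size
$O(m)$, one choice between two sources can decide between $O(m)$ and $\Theta(m\log(n/m))$ phrases,
whatever is done at all other ties. One edit can have the same effect (Theorem~\ref{thm:switch}).
\item \textbf{Good tie-breaking is intractable.} Every rule is within a factor $O(\log n)$ of
$\zmin$. Over unbounded alphabets, no polynomial-time rule improves this to $o(\log n)$ unless
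$\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{itemize}
Lemma~\ref{lem:upper} supplies a matching upper bound in each case.

Sensitivity to edits was formalized by Akagi, Funakoshi, and Inenaga~\cite{afi}. The idea of
perturbing a Fibonacci word near its end comes from the lower bounds of Giuliani et al.\ for
$r$~\cite{giuliani1,giuliani2} and of Nakashima et al.\ for $v$~\cite{nakashima}. Those measures are
determined by the sorted order of the rotations or suffixes, whereas we must handle every sequence
of source choices. We do so with an invariant that each phrase weakens only slightly. It rests on a
special case of the recognizability of morphisms~\cite{mosse}, which we prove directly. Our second
construction lets a local change shift all later phrase boundaries, an effect that Lagarde and
Perifel exploited for LZ78~\cite{lp}.

\section{Preliminaries}

\subsection{Strings}
Positions are numbered from zero, $\varepsilon$ is the empty string, and $T^R$ is the reversal of
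$T$. An \emph{edit} deletes, substitutes, or inserts one character. The \emph{offset} of a position
in an interval is its distance from the first position of the interval. Logarithms are binary.

\subsection{Bidirectional macro schemes}
A parsing divides $T$ into phrases. An \emph{explicit} phrase is one stored character. A \emph{copy}
phrase at position $p$ names another occurrence of itself, its \emph{source}, at a position
$q\ne p$. We call $d=q-p$ its \emph{shift}. The \emph{dependency graph} has an edge $x\to x+d$ for
each position $x$ of each copy phrase with shift $d$. The parsing is \emph{valid}, or a BMS, if this
graph is acyclic. The least number of phrases in a BMS of $T$ is $b(T)$.

We say that $x$ \emph{leads to} $y$ if there is a directed path from $x$ to $y$. An interval leads
to another interval of the same length if each of its positions leads to the position with the same
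offset. Edges join equal characters, so a BMS has an explicit phrase for every character that occurs
in $T$.

\subsection{LZRR}
A \emph{partial parsing} covers the positions before some \emph{current position} $p$. Positions
from $p$ onward have no outgoing edges. A copy at $p$ is \emph{valid} if its edges keep the graph
acyclic. LZRR repeatedly appends a longest valid copy, or an explicit phrase if no nonempty copy is
valid. A \emph{tie} is a step at which several sources give a longest valid copy, and a \emph{run}
is an execution with arbitrary choices at the ties. A tie-breaking rule may inspect the string and
the partial parsing, so $\zmin(T)$ is the least size of a run on $T$.

The original rule~\cite{nt,fujie} lists the candidates $q$ by decreasing length of the common prefix
of $T[p..]$ and $T[q..]$. Candidates with equal lengths are listed by increasing distance from $p$
in the suffix array, the lexicographically smaller one first. The rule selects the first candidate
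that gives a longest valid copy.

The first item below is from~\cite{nt,fujie}.
\begin{lemma}\label{lem:basic}
The following hold in every run.
\begin{enumerate}
\item[(i)] Every copy with a positive shift is valid.
\item[(ii)] If the word in an interval has another occurrence starting further right, then a phrase
that starts in the interval reaches at least its end.
\item[(iii)] A position is explicit if and only if it is the last occurrence of its character.
\end{enumerate}
\end{lemma}
\begin{proof}
With a positive shift, a path that begins with a new edge uses only new edges and moves strictly
right. This proves (i), and (ii) follows by greediness. By (i), only last occurrences can be
explicit. Every character needs an explicit phrase, which gives (iii).
\end{proof}

\subsection{General upper bounds}
Let $\delta(T)=\max_{t\ge1}d_t/t$, where $d_t$ counts the distinct substrings of length $t$. Let
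$r(T)$ be the number of equal-letter runs in the Burrows--Wheeler transform (BWT) of $T\$$, where
$\$$ is a new smallest character. About $v$ and $\chi$ we need only the relations $b\le
v=O(r)$~\cite{nop} and $\delta\le\chi\le2r$~\cite{knp,fnru}. We also use $\delta=O(b)$ and
$z=O(\delta\log(1+n/\delta))$~\cite{knp}.

\begin{lemma}\label{lem:upper}
Let $|T|=n$ and $1\le m\le n$. Suppose that one of $b(T)$, $\zmin(T)$, $r(T)$, $v(T)$, $\chi(T)$ is
$O(m)$. If $T'$ is $T$, $T^R$, or the result of one edit to $T$, then
$\zRR^\tau(T')=O(m\log(1+n/m))$ for every $\tau$.
\end{lemma}
\begin{proof}
Since $b\le\zmin$, each hypothesis gives $\delta(T)=O(m)$. Reversal preserves $d_t$, and an edit
increases it by at most $t$. Thus $\delta(T'^R)=O(m)$. It remains to apply $\zRR^\tau(T')\le
z(T'^R)$, which holds for every $\tau$~\cite{nt,fujie}.
\end{proof}

\section{When One Character Is Changed}\label{sec:fib}

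Let $F_1=\cb$, $F_2=\ca$, and $F_k=F_{k-1}F_{k-2}$, and put $f_k=|F_k|$. For $k\ge3$, the
\emph{central word} $C_k$ is $F_k$ without its last two characters. It is a
palindrome~\cite{deluca}, and
\begin{equation}\label{eq:commute}
F_{k-1}F_{k-2}=C_k\,\cu\cv,\qquad F_{k-2}F_{k-1}=C_k\,\cv\cu,
\end{equation}
where $\cu\cv=\ca\cb$ for odd $k$ and $\cu\cv=\cb\ca$ for even $k$ (see~\cite{nop,fujie}).
Throughout, $k\ge9$. From~\eqref{eq:commute} we obtain
\begin{equation}\label{eq:central}
C_k=C_{k-1}\,\cv\cu\,C_{k-2}=F_{k-2}\,C_{k-1}.
\end{equation}
A \emph{tail} is a binary word of length at most three that begins with neither $\ca\cb$ nor
$\cb\ca$. In particular, $\varepsilon$, $\ca$, and $\cb$ are tails.

\begin{theorem}\label{thm:fib}
Let $k\ge9$ and let $w$ be a tail.
\begin{enumerate}
\item[(i)] Every run on $C_kw$ begins with $\lfloor(k-4)/3\rfloor$ copy phrases of length at least
seven. In particular, $\zmin(C_kw)\ge k/3$.
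\item[(ii)] $\zmin(F_k^R)\ge(k-1)/3$.
\end{enumerate}
\end{theorem}

We divide the string into blocks at about $k$ nested levels. As long as the references map blocks
onto blocks of one level, some whole block of that level must remain unparsed. We will show that a
greedy phrase lowers the level at which this holds by at most three.

Let $\psi$ be the morphism $\ca\mapsto\cb\ca$, $\cb\mapsto\ca$, and put $A_j=\psi^j(\ca)$. Then
$\psi^j(\cb)=A_{j-1}$ for $j\ge1$ and $A_j=A_{j-2}A_{j-1}$ for $j\ge2$, so $A_j=F_{j+2}^R$.
Reversing~\eqref{eq:commute} gives
\begin{equation}\label{eq:images}
F_k^R=\psi^{k-3}(\mathtt{ba}),\qquad
\cu\cv\,C_k=A_{k-3}A_{k-4}=\psi^{k-4}(\mathtt{baa})=\psi^{k-5}(\mathtt{ababa}).
\end{equation}

For the next three lemmas, fix a string $Yw$, where $w$ is a tail, $Y=\psi^h(U)$, and the binary
word $U$ contains $\cb$ and ends in $\ca$. For $0\le j\le h$, the \emph{level-$j$ blocks} are the
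intervals of $Y$ occupied by the images under $\psi^j$ of the characters of $\psi^{h-j}(U)$. The
\emph{type} of a block is the character it comes from. At each level both types occur, and the last
block has type $\ca$. For $j\ge2$, the blocks of one type begin with $\ca\cb$ and those of the other
type begin with $\cb\ca$. Write $A_i^-$ for $A_i$ without its first character.

\begin{lemma}[Synchronization]\label{lem:sync}
Let $4\le i\le h$. If $A_i^-$ occurs in $Yw$ at position $s+1$, then this occurrence ends at the end
of a level-$i$ block, and $s$ is the start of a level-$(i-2)$ block.
\end{lemma}
\begin{proof}
The string $Y$ ends with $A_i^-$. An occurrence ending inside $w$ would therefore give $A_i^-$ a
period of at most three. Its suffix $A_4^-=\mathtt{babaaba}$ has no such period, so the occurrence
lies in $Y$.

We show by induction on $i\ge1$ that, for every binary word $V$, each occurrence of $A_i^-$ in
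$\psi^i(V)$ ends where the image of a character of $V$ ends. In an image under $\psi$, every $\ca$
ends the image of a character and every $\cb$ starts one. This settles the case $A_1^-=\ca$. For the
step, observe that
\[
A_{i+1}^-=\begin{cases}\ca\,\psi(A_i^-),&\text{if $i$ is even},\\
\psi(A_i^-),\text{ which begins with }\cb,&\text{if $i$ is odd}.\end{cases}
\]
In both cases, an occurrence of $A_{i+1}^-$ in $\psi(\psi^i(V))$ ends with an occurrence of
$\psi(A_i^-)$ that starts where the image of a character of $\psi^i(V)$ starts. Since $\psi(\ca)$
and $\psi(\cb)$ have different first characters, the latter is the image of an occurrence of $A_i^-$
in $\psi^i(V)$. The induction hypothesis applies to that occurrence.

It remains to locate $s$. If the level-$i$ block found above has type $\ca$, then $s$ is its start.
Otherwise the block spells $A_{i-1}$, which is shorter than $A_i^-$, so another level-$i$ block
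precedes it. That block is $\psi^{i-2}(\mathtt{aba})$ or $\psi^{i-2}(\mathtt{ba})$. Its last
level-$(i-2)$ block has length $|A_{i-2}|=|A_i|-|A_{i-1}|$ and hence starts at $s$.
\end{proof}

\begin{definition}[Aligned parsing]
Let $2\le j\le h$. A valid partial parsing of $Yw$ is \emph{$j$-aligned} if the following hold.
\begin{enumerate}
\item[(a)] The current position has offset $0$ or $1$ in a level-$j$ block, the \emph{current
block}.
\item[(b)] Every level-$j$ block $Q$ before the current block has a \emph{parent}: a level-$j$ block
$Q'$ of the same type such that, for each $1\le o<|Q|$, there is an edge from offset $o$ of $Q$ to
offset $o$ of $Q'$.
\end{enumerate}
\end{definition}
Nothing is required at offset $0$, which allows a source to run one character into the tail. A cycle
of parents would give a directed cycle at offset $1$. Thus, following parents from any block, we
reach a block of the same type that is not before the current block. For $j\ge3$, a $j$-aligned
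parsing is also $(j-1)$-aligned, because blocks of equal type are subdivided in the same way.

\paragraph{Example.}
At level $3$, we have
$\mathtt{ba}\,C_8=\mathtt{baaba}\cdot\mathtt{aba}\cdot\mathtt{baaba}\cdot\mathtt{aba}\cdot\mathtt{baaba}$.
On both $C_8\cb$ and $F_8=C_8\cb\ca$, the first LZRR phrase ends with the third block. On $C_8\cb$,
the second phrase is $\mathtt{abab}$, which moves the current position to offset $1$ of the last
block. On $F_8$, it is $\mathtt{ababa}$, which moves it to offset $2$. This is the step at which the
five-phrase parsing of~\cite{fujie} loses its alignment.

\medskip
We use only two properties of the phrases of LZRR.
\begin{enumerate}
\item[(G1)] The phrase is at least as long as every copy with a positive shift.
\item[(G2)] If the phrase is a copy, then it is valid, and no longer copy with the same shift is
valid.
\end{enumerate}

\begin{lemma}\label{lem:keep}
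Consider a $g$-aligned parsing whose current block starts at $s$. Suppose that the next phrase is a
copy with shift $d$ that covers $s+1$ and satisfies \textup{(G2)}. If $s+d$ is the start of a
level-$g$ block, then the parsing is still $g$-aligned after this phrase.
\end{lemma}
\begin{proof}
Let $Q_1,Q_2,\ldots$ be the level-$g$ blocks from the current block onward, with starts
$s_1,s_2,\ldots$. We prove the following by induction on $t$. If the phrase covers $s_t+1$, then a
block $R_t$ of the same type as $Q_t$ starts at $s_t+d$, and the phrase covers the rest of $Q_t$. We
then take $R_t$ as the parent of $Q_t$.

For $t=1$, a block $R_1$ starts at $s_1+d$ by assumption. For $t>1$, position $s_t+d$ immediately
follows $R_{t-1}$. The phrase covers $s_t$ and $s_t+1$, so $\ca\cb$ or $\cb\ca$ occurs at $s_t+d$.
Hence this position is not the start of the tail, and a block $R_t$ starts there. In both cases
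$Q_t$ and $R_t$ have the same second character, and therefore the same type.

Suppose that the phrase stops just before offset $o$ of $Q_t$, where $2\le o<|Q_t|$. The characters
at offset $o$ of $Q_t$ and $R_t$ agree. By (G2), offset $o$ of $R_t$ must then lead to offset $o$ of
$Q_t$. This path stays at offset $o$ and follows parents. The same parents give a path from offset
$1$ of $R_t$ to offset $1$ of $Q_t$. The phrase has an edge in the opposite direction, contrary to
its validity. This completes the induction.

Let $Q_t$ be the last block whose offset $1$ is covered. All blocks up to $Q_t$ now have parents.
Parents form no cycle, so $Q_{t+1}$ exists, and the new current position has offset $0$ or $1$ in
it.
\end{proof}

\begin{lemma}\label{lem:step}
Let $j\ge5$. If a parsing is $j$-aligned and its next phrase satisfies \textup{(G1)} and
\textup{(G2)}, then this phrase is a copy of length at least seven that covers the rest of the
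current block. The resulting parsing is $(j-3)$-aligned.
\end{lemma}
\begin{proof}
Let the current block start at $s$ and spell $A_i$, where $i\in\{j-1,j\}$. Some block of type $\cb$
is not before the current block, so the current block is not the last one. The last block spells
$A_j$, which ends with $A_i$. By (G1), the phrase covers the rest of the current block, and its
length is at least $|A_4|-1=7$.

Let $d$ be its shift. Then $A_i^-$ occurs at $s+d+1$. By Lemma~\ref{lem:sync}, $s+d$ starts a block
of level $i-2\ge j-3$, and hence a block of level $j-3$. Apply Lemma~\ref{lem:keep} with $g=j-3$.
\end{proof}

We also need two facts about central words. The second is a variant of the four-phrase scheme for
$F_k$ in~\cite{nop}.

\begin{lemma}\label{lem:central}
\leavevmode
\begin{enumerate}
\item[(i)] For every tail $w$, the word $C_{k-1}$ occurs in $C_kw$ exactly at positions $0$ and
$f_{k-2}$.
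\item[(ii)] The parsing $(C_{k-1},\cv,\cu,C_{k-2})$ of $C_k$, with the first phrase copied from
$f_{k-2}$, the last phrase copied from $0$, and the other two explicit, is valid.
\end{enumerate}
\end{lemma}
\begin{proof}
Both occurrences in (i) appear in~\eqref{eq:central}. By~\eqref{eq:images}, the level-$(k-4)$ blocks
of $\cu\cv C_k$ spell $A_{k-5}$, $A_{k-4}$, $A_{k-4}$. The prefix $C_{k-1}$ of $C_k$ has the second
block as a suffix. By Lemma~\ref{lem:sync}, any later occurrence must end where the third block
ends.

In (ii), every edge adds $f_{k-2}$ modulo $f_k$. Since $\gcd(f_{k-2},f_k)=1$, a cycle would have at
least $f_k$ vertices. There are only $f_k-2$ positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}]
Starting from an $h$-aligned parsing, Lemma~\ref{lem:step} can be applied $\lfloor(h-2)/3\rfloor$
times. Every BMS of our strings also has at least two explicit phrases. For (ii), the empty parsing
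of $F_k^R=\psi^{k-3}(\mathtt{ba})$ is $(k-3)$-aligned. Thus every run has at least
$\lfloor(k-5)/3\rfloor+2\ge(k-1)/3$ phrases.

For (i), put $h=k-5$ and $Y=\cu\cv C_k=\psi^h(\mathtt{ababa})$, and regard $C_kw$ as a suffix of
$Yw$. By Lemma~\ref{lem:central}(i), the first phrase of a run covers $C_{k-1}$ and has shift
$f_{k-2}$. Extend this phrase to the left over $\cu\cv$. It now copies the first three level-$h$
blocks from the last three. It covers at most one further character, because the fourth block begins
with $\ca\cb$ or $\cb\ca$ and $w$ does not. We obtain an $h$-aligned parsing of $Yw$.

No edge of the run enters the two added positions, so they lie on no cycle. The later phrases of the
run therefore satisfy (G1) and (G2) as phrases of $Yw$. Including the first phrase, we get
$1+\lfloor(k-7)/3\rfloor=\lfloor(k-4)/3\rfloor$ copies of length at least seven. Adding the two
explicit phrases gives at least $k/3$.
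\end{proof}

Since only (G1) and (G2) were used, the theorem also applies to any variant of LZRR that saves time
by ignoring some of the candidates on the left.

\begin{corollary}[Sensitivity]\label{cor:sens}
Let $k\ge9$ and $n=|F_k|$. For every $\tau$, we have $\zRR^\tau(F_k)=5$, whereas
$\zRR^\tau=\Theta(\log n)$ on each of $C_k\cu$, $C_k\cu\cu$, $C_k\cu\cu\cv$, and $F_k^R$. These
strings arise from $F_k$ by a deletion, a substitution, an insertion, and reversal, respectively.
\end{corollary}
\begin{proof}
The value $5$ is Fujie's theorem~\cite{fujie}. The rest follows from Theorem~\ref{thm:fib},
Lemma~\ref{lem:upper}, and $k=\Theta(\log n)$.
\end{proof}

\begin{corollary}[Other measures]\label{cor:measures}
The binary palindromes $C_k$ satisfy $b\le4$ and $\zmin=\Theta(\log n)$. With $\ca$ ordered before
$\cb$, the strings $C_k\cb$ satisfy $b,r,v,\chi=O(1)$ and $\zmin=\Theta(\log n)$.
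\end{corollary}
\begin{proof}
By Theorem~\ref{thm:fib} and Lemmas~\ref{lem:upper} and~\ref{lem:central}(ii), it suffices to bound
$r(C_k\cb)$. The word $\ca C_k\cb$ is a Lyndon word~\cite{bdl}. It is a rotation of $F_k$
by~\eqref{eq:commute}, so its BWT without an end marker has two runs~\cite{mrs}. The rotations of a
Lyndon word are ordered like the corresponding suffixes, with the word itself first. Replacing the
initial $\ca$ by $\$$ thus preserves their order and changes one character of the BWT. Hence
$r(C_k\cb)\le4$.
\end{proof}

\begin{corollary}[Larger schemes]\label{cor:allb}
There is a constant $c_0$ such that, for all $m\ge1$ and $n\ge c_0m$, some string $T$ of length $n$
over at most $2m+1$ characters satisfies $b(T)\le4m+2$ and
\[
\min\{\zmin(T),\zmin(T^R)\}=\Theta(m\log(n/m)).
\]
\end{corollary}
\begin{proof}
Take the largest $k$ with $m|C_k|\le n$. Concatenate $m$ copies of $C_k$ over disjoint alphabets,
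and pad to length $n$ by repeating a new character. In either orientation, every run restricts to a
run on each copy of the palindrome $C_k$. Apply Theorem~\ref{thm:fib} and Lemmas~\ref{lem:upper}
and~\ref{lem:central}(ii).
\end{proof}

Under the original rule, the deletion removes almost all of the advantage over LZ77.

\begin{theorem}\label{thm:original}
For $k\ge9$, we have $\zRR(C_k\cu)\ge k-6\ge z(C_k\cu)-5$.
\end{theorem}
\begin{proof}
We have $z(F_3)=2$, and for $j\ge4$ the word $F_j$ extends $F_{j-1}$ by one of its prefixes. Hence
$z(C_k\cu)\le z(F_k)\le k-1$.

For the first inequality, use $h=k-5$ and $Y$ from the proof of Theorem~\ref{thm:fib}(i). At every
level $j\le h$, the last two blocks have types $\cb,\ca$. Call a $j$-aligned parsing
\emph{$j$-tight} if its current block is the second-to-last one. The parsing is $h$-tight after the
first phrase. We claim that, for $j\ge5$, the next phrase turns a $j$-tight parsing into a
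$(j-1)$-tight one. This gives at least $1+(h-4)+2=k-6$ phrases.

Let $Q$ and $Z$ be the last two level-$j$ blocks, which spell $A_{j-1}$ and $A_j$. At level $j-1$,
the interval $QZ$ consists of blocks of types $\ca,\cb,\ca$. The next phrase covers the rest of $Q$
by Lemma~\ref{lem:step}. By Lemma~\ref{lem:sync}, the source of this part ends at the end of a
level-$(j-1)$ block $R$. If $R$ has type $\ca$, the new parsing is $(j-1)$-aligned by
Lemma~\ref{lem:keep}. Each type needs a block without a parent, so the parsing is $(j-1)$-tight.

Suppose that $R$ has type $\cb$. At level $j-1$, it is followed by a block of type $\ca$, while $Q$
is followed by one of type $\cb$. The match with this candidate therefore stops exactly at the end
of $Q$. We exhibit a candidate with a longer match from which the rest of $Q$ can be validly copied.
It is listed earlier and gives a valid copy at least as long, which contradicts the choice made by
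the original rule.

If $j=h$, take the suffix $A_{j-1}$ of $Z$. It lies to the right and is followed by $\cu$, which is
also the first character of $A_h=F_{k-3}^R$. If $j<h$, then $\psi^{h-j-1}(\mathtt{ababa})$ ends in
$\mathtt{aba}$, so its image contains $\mathtt{aa}$. Let $Z'$ be the first of two consecutive
level-$j$ blocks of type $\ca$, and take its suffix $A_{j-1}$. Like $Q$, this suffix is followed by
$A_j$. Following parents from $Z'$ reaches $Z$, the only block of type $\ca$ without a parent. All
positions of the suffix thus lead into $Z$, and copying the rest of $Q$ from it creates no cycle.
\end{proof}

\section{When One Tie Is Broken Differently}\label{sec:tie}

We now use central words as penalties that an earlier part of the string can remove.

\begin{theorem}\label{thm:switch}
There is a constant $c_1$ such that the following hold for all $m\ge1$ and $n\ge c_1m$, over an
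alphabet of size $O(m)$.
\begin{enumerate}
\item[(i)] Some string of length $n$ has a tie between two sources that arises in every run. All
runs that take the first source have $O(m)$ phrases, and all runs that take the second have
$\Theta(m\log(n/m))$ phrases. The string can be chosen so that the original rule takes whichever of
the two we prescribe.
\item[(ii)] Some string of length $n$ has $\zRR^\tau=O(m)$ for every $\tau$, while one edit, of any
prescribed kind, makes $\zRR^\tau=\Theta(m\log(n/m))$ for every $\tau$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that approximating $\zmin(T)$ within a factor $c\log|T|$ is NP-hard
when the alphabet is part of the input. In particular, unless $\mathrm P=\mathrm{NP}$, no
polynomial-time rule $\tau$ satisfies $\zRR^\tau(T)\le c\,\zmin(T)\log|T|$ for all sufficiently long
$T$.
\end{theorem}

Both theorems come from one construction. Fix an odd $k\ge9$ and put
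\[
G=C_k,\qquad P=C_{k-1},\qquad E=\cb\ca,\qquad H=PE=F_{k-1}.
\]
By~\eqref{eq:central} and Lemma~\ref{lem:central}(i), $P$ is a suffix of $G$, and $H$ occurs in $G$
exactly once, as a prefix. We place copies of $H$ before $G$. A copy that lies within one phrase
will be of no use in parsing $G$. A copy that is cut between $P$ and $E$ will let LZRR find the
scheme of Lemma~\ref{lem:central}(ii).

For each \emph{label} $j\in\{1,\ldots,m\}$, let $G_j,P_j,E_j,H_j$ be these words written over a
separate alphabet $\{\ca_j,\cb_j\}$, and let $\lambda_j,\rho_j$ be new characters. For the blank
label $0$, let $\lambda_0$ be a new character and put $P_0=E_0=H_0=\rho_0=\varepsilon$.

A \emph{chain} is a sequence $(y_1,\ldots,y_\ell)$ of labels from $\{0,\ldots,m\}$ with $\ell\ge3$
and $y_1=y_2=y_\ell=0$. We put $y_{\ell+1}=0$. Each chain has its own characters
$\cs_0,\ldots,\cs_\ell,\mu,\nu$ and its own words
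\begin{align*}
X&=\cs_0\,H_{y_1}\,\cs_1\,H_{y_2}\,\cs_2\cdots H_{y_\ell}\,\cs_\ell,\\
L_i&=\lambda_{y_{i-1}}E_{y_{i-1}}\,\cs_{i-1}H_{y_i}\cs_i,\qquad
D_i=L_i\,P_{y_{i+1}}\rho_{y_{i+1}}\qquad(2\le i\le\ell).
\end{align*}
It also has at most four \emph{control words} over $\{\cs_0,\cs_1,\mu,\nu\}$, each of length at most
four, which we choose later. The string $T$ consists of the following \emph{segments}, in this
order. Each segment is followed by a delimiter that occurs nowhere else.
\begin{enumerate}
\item[(1)] For each chain, the word $X$ and its control words, each placed before or after $X$.
\item[(2)] The words $D_i$ of all chains.
\item[(3)] The words $L_i$ of all chains, with $i$ increasing within each chain.
\item[(4)] The words $G_j\rho_j$ for $1\le j\le m$.
\item[(5)] The words $\lambda_jE_j$ for $1\le j\le m$.
\end{enumerate}
Every segment starts a phrase, and no copy phrase or source contains a delimiter.

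The factor $H_{y_i}$ displayed in $X$ is \emph{slot $i$}. The boundary between its parts $P_{y_i}$
and $E_{y_i}$ is \emph{cut $i$}, and cut $\ell+1$ is the end of $X$. Now fix a run on $T$. The
prefix $\cs_0\cs_1\cs_2$ of $X$ occurs only once, so the first phrase of $X$ has length
$\varphi\in\{1,2\}$ and ends at cut $\varphi$. We call $\varphi$ the \emph{phase} of the chain. Slot
$i$ is \emph{active} if $i\equiv\varphi\pmod2$.

\begin{lemma}\label{lem:phase}
Let $2\le i\le\ell$. A phrase that starts at cut $i-1$ ends at cut $i+1$. Its source lies in the
segment $D_i$ or, only if $y_{i+1}=0$, in the segment $L_i$. Consequently, the phrase boundaries
inside $X$ are exactly the cuts of the active slots.
\end{lemma}
\begin{proof}
The word between the two cuts is $W=E_{y_{i-1}}\cs_{i-1}H_{y_i}\cs_iP_{y_{i+1}}$. It occurs in
$D_i$, so the phrase covers it by Lemma~\ref{lem:basic}(ii). The only segments containing both
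$\cs_{i-1}$ and $\cs_i$ are $X$, $D_i$, and $L_i$, and each contains them once. The segment $L_i$
contains $W$ only if $y_{i+1}=0$. In $D_i$ and $L_i$, an occurrence of $W$ is followed by some
$\rho_j$ or by a delimiter, so the phrase cannot be longer.
\end{proof}

A \emph{$j$-piece} is a maximal interval over $\{\ca_j,\cb_j\}$ in parts (1)--(3). It spells $H_j$,
$P_j$, or $E_j$.

\begin{lemma}\label{lem:pieces}
Let $1\le j\le m$. Once parts \textup{(1)--(3)} have been parsed, the following hold.
\begin{enumerate}
\item[(i)] Every $j$-piece other than an active slot lies within one copy phrase.
\item[(ii)] In an active slot with label $j$, the part $P_j$ leads to the suffix $P_j$ of $G_j$, and
the part $E_j$ leads to the occurrence of $E_j$ in part \textup{(5)}.
\end{enumerate}
\end{lemma}
\begin{proof}
The word $L_i$ occurs only as a prefix of $D_i$ and as a segment of its own, because $X$ contains
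none of the characters $\lambda_0,\ldots,\lambda_m$. Hence the first phrase of $D_i$ is exactly
$L_i$. If $y_{i+1}=j$, the remainder $P_j\rho_j$ occurs in part (4) and is one copy phrase.

In the segment $L_i$, the character $\cs_{i-1}$ occurs for the last time and is explicit. If
$y_i=j$, a phrase therefore starts at $H_j$ and covers it, since $H_j$ occurs in $G_j$. If
$y_{i-1}=j$, the prefix $\lambda_jE_j$ occurs in part (5) and is one copy phrase. Together with
Lemma~\ref{lem:phase}, this proves (i).

We have also shown that every occurrence of $P_j\rho_j$ outside part (4) lies within one copy
phrase, and so refers to another occurrence of the same word. By acyclicity, it leads to the
occurrence in part (4). In the same way, every occurrence of $\lambda_jE_j$ leads to the one in part
(5). Now let slot $i$ be active with label $j$, so that $3\le i<\ell$. By Lemma~\ref{lem:phase}, its
part $P_j$ is copied from the $P_j$ that precedes $\rho_j$ in $D_{i-1}$. Its part $E_j$ is copied
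from the $E_j$ that follows $\lambda_j$ in $D_{i+1}$ or $L_{i+1}$. This proves (ii).
\end{proof}

Call a label $j\ge1$ \emph{served} if it is the label of an active slot in some chain.

\begin{lemma}\label{lem:penalty}
If $j$ is served, then $G_j$ is parsed into two phrases. Otherwise it is parsed into at least
$\lfloor(k-4)/3\rfloor$ phrases.
\end{lemma}
\begin{proof}
The character $\rho_j$ after $G_j$ is explicit, so $G_j$ is a union of phrases.

\emph{Case (1): $j$ is served.} Consider copying the prefix $H_j$ of $G_j$ from an active slot. By
Lemma~\ref{lem:pieces}(ii), each offset $o<|P|$ of $G_j$ then leads to offset $o+f_{k-2}$, and the
next two offsets lead to part (5). All these positions are further right, so the copy is valid. No
longer copy exists, since $H_j$ occurs only once in $G_j$ and no other interval over
$\{\ca_j,\cb_j\}$ is longer than $H_j$. Thus the first phrase is $H_j$.

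The run may choose another $j$-piece $H_j$ as its source. By Lemma~\ref{lem:pieces}(i), such a piece
is an active slot or refers to another occurrence of $H_j$. It therefore leads to an active slot or
to the prefix of $G_j$, and in the latter case the copy is invalid. Every valid choice thus has the
effect described above.

Now copy the remainder of $G_j$ from the start of $G_j$. After shortcutting the paths through parts
(1)--(3), the edges leaving the positions of $G_j$ are those of Lemma~\ref{lem:central}(ii),
together with two edges to unparsed positions in part (5). The copy is valid, so the second phrase
completes $G_j$.

\emph{Case (2): $j$ is not served.} Every $j$-piece lies within one copy phrase. An interval of
length at least three over $\{\ca_j,\cb_j\}$ does not fit in part (5). Hence it lies in $G_j$ or
refers to another such interval. Follow references until the interval first lies in $G_j$, and call
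the result its \emph{image}. Replacing the source of a copy in $G_j$ by its image only shortcuts
paths. This changes the validity of neither that copy nor any later one. (If the image is the target
itself, the copy is invalid.)

Suppose that the first $t<\lfloor(k-4)/3\rfloor$ phrases of $G_j$, with their sources so replaced,
form the beginning of a run on $G$ alone. At the next step, the same lengths of three or more are
attained by valid copies in $T$ and in $G$. By Theorem~\ref{thm:fib}(i), the longest valid copy in
$G$ has length at least seven. The next phrase in $T$, with its source replaced, is therefore a
longest valid copy in $G$. The claim follows by induction on $t$.
\end{proof}

Let $S$ be $m$ plus the total number of slots. The string $T$ has $O(S)$ distinct characters, and
its length is between $m|G|$ and $O(Sf_k)$.

\begin{lemma}\label{lem:count}
A run that serves all labels has $O(S)$ phrases. A run that leaves $t$ labels unserved has at least
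$t\lfloor(k-4)/3\rfloor$ phrases.
\end{lemma}
\begin{proof}
Outside the words $G_j$, the string consists of $O(S)$ pieces and $O(S)$ other positions. Every
$j$-piece occurs again in $G_j$, so at most one phrase starts in it by Lemma~\ref{lem:basic}(ii).
Now apply Lemma~\ref{lem:penalty}.
\end{proof}

It remains to control the phase. A chain has a \emph{switch} if its segments in part (1) are, in
order,
\[
\mu\,\cs_0\cs_1\nu,\qquad \mu\,\cs_0,\qquad X,\qquad \cs_0,\qquad \cs_1\nu.
\]

\begin{lemma}\label{lem:switch}
In every run, the character $\cs_0$ in the second segment of a switch is a phrase with exactly two
valid sources. Choosing the one in $X$ gives phase $1$, and choosing the one in the fourth segment
gives phase $2$. For a fixed alphabet order, the choice of the original rule does not depend on the
labels.
\end{lemma}
\begin{proof}
The first segment is parsed as $(\mu\cs_0,\cs_1\nu)$, and the only possible sources are the second
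and fifth segments. In the second segment, $\mu$ is explicit, so $\cs_0$ is a phrase. Copying it
from the first segment would close a cycle. Its two remaining occurrences are to the right and are
valid sources.

The only occurrence of $\cs_0\cs_1$ outside $X$ is in the first segment. If the source in $X$ is
chosen, the first position of this occurrence leads to the start of $X$. The copy of $\cs_0\cs_1$ is
then invalid, and the phase is $1$. Otherwise its two positions lead to the fourth and fifth
segments. The copy is then valid, and the phase is $2$.

Finally, the four suffixes that start with $\cs_0$ are consecutive in the suffix array. They begin
with $\cs_0\cs_1\nu$, $\cs_0\#$, $\cs_0\cs_1\cs_2$, and $\cs_0\#'$, where $\#$ and $\#'$ are
delimiters. Their order and their common prefixes do not depend on the labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Use one chain with $\ell=2m+3$ slots, so that $S=O(m)$. Take the largest odd $k$ for which the
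constructed string has length at most $n$. If $c_1$ is large enough, then $k\ge9$ and
$k=\Theta(\log(n/m))$. Pad the end to length $n$ by repeating a new character, which adds at most
two phrases.

For (i), give the chain a switch. Put each label $j\ge1$ in slot $2j+1$, or put each label $j\ge1$
in slot $2j+2$, and leave the other slots blank. In either arrangement, one phase serves every label
and the other serves none. Lemmas~\ref{lem:count} and~\ref{lem:switch} give the bounds $O(m)$ and
$\Omega(mk)$. The original rule produces the same phase in both arrangements, so we can decide its
outcome by selecting the arrangement.

For (ii), put label $j$ in slot $2j+2$ and use the single control word $\cs_0\cs_1$, placed after
$X$. By Lemma~\ref{lem:basic}(ii), every run has phase $2$ and serves all labels. One deletion,
substitution, or insertion turns the control word into $\cs_0$, $\cs_0\nu$, or $\cs_0\nu\cs_1$. The
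word $\cs_0\cs_1$ then occurs only once, so every run has phase $1$ and serves no label. Apply
Lemma~\ref{lem:count} again.

In both parts, the upper bound $O(m\log(n/m))$ follows from Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By the PCP theorem~\cite{almss}, there is a constant $\eta>0$ for which it is NP-hard to distinguish
satisfiable 3-CNF formulas from those in which every assignment falsifies at least an $\eta$
fraction of the clauses. Take such a formula, with clauses numbered $1,\ldots,m$.

For each variable with $t\ge1$ occurrences, form a chain with $2t+3$ slots and a switch. If its
$e$-th occurrence is in clause $j$, put label $j$ in slot $2e+2$ when the occurrence is positive,
and in slot $2e+1$ when it is negative. Leave the other slots blank. Let $k$ be the least odd
integer with $k\ge9$ and $f_k\ge m$. Then $S=O(m)$, $|T|=\Theta(m^2)$, and $k=\Theta(\log|T|)$. The
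string can be built in polynomial time.

Read phase $2$ as true and phase $1$ as false. Every run defines an assignment, and by
Lemma~\ref{lem:switch} every assignment arises from some run. Label $j$ is served exactly when this
assignment satisfies clause $j$. By Lemma~\ref{lem:count}, we have $\zmin(T)=O(m)$ for a satisfiable
formula, and $\zmin(T)\ge\eta m\lfloor(k-4)/3\rfloor$ in the other case. The ratio of these bounds
is $\Omega(\log|T|)$, which proves the first statement. For the second, note that $\zRR^\tau(T)$ is
computable in polynomial time whenever $\tau$ is.
\end{proof}

\section{Conclusion}

We have determined, up to constant factors, how much the LZRR size can grow under one edit, under
reversal, and under a change of tie-breaking, and how far it can exceed $b$, $r$, $v$, and $\chi$.
In each case the worst factor is $\Theta(\log n)$, and it is attained when the smaller quantity is a
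constant. The five-phrase parsing of a Fibonacci word thus depends on the exact ending of the word,
and is not explained by the small size of its optimal scheme.

The strings of Theorem~\ref{thm:fib} are binary, but those of Section~\ref{sec:tie} are not. We do
not know whether Theorem~\ref{thm:hard} holds over a fixed alphabet. It would also be interesting to
find an efficient heuristic whose size is bounded by a slowly growing function of $b$ alone. By the
proof of Theorem~\ref{thm:fib}, a left-to-right method with this guarantee must sometimes end a copy
early or decline a longer copy from the right.

\section*{AI Disclosure}
This paper, including its proofs, was written by Anthropic's Claude. The proofs have not been
checked by computer.

\end{document}
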